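# The longest memory of a periodic non-unitary drive with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating a non-unitary evolution operator generically purifies a mixed state. For a Haar random unitary followed by a single-qubit field of strength $h$, Wang, Altman and Garratt found a purification time exponential in the number of qubits $N$. We determine how much any other choice of operator can gain when each step carries a complex Gaussian error of fixed strength $\eta$ that repeats with the drive. In dimension $D$, every drive of period $p\le D$ with invertible fields purifies within a time of order $\sqrt{pD}\,(\ln D)^{3/2}$, with probability arbitrarily close to one. The cause is a lower bound on the gap between the magnitudes of the leading eigenvalues, which holds however non-normal the drive is. Conversely, for every $h>0$, $\eta\le h/3$ and $p\le e^{cN}$, we construct unitaries that reach this limit, logarithms included, with probability bounded away from zero.

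## I. Introduction

Unitary evolution preserves all information about the initial state. A non-unitary operator applied repeatedly loses this information, because one eigenvector eventually outgrows the others. The duration of the memory depends on how closely the magnitudes of the leading eigenvalues can be matched.

Wang, Altman and Garratt [1] studied this problem for $T=\zeta U$ on $N$ qubits, with $U$ Haar random and $\zeta=\exp(h\sum_jZ_j)$. They identified the time scale
$$t_*\approx[1+\operatorname{sech}4h]^{N/2}.$$
Treating the outermost eigenvalues as independent, they estimated the radial gap to be of order $1/(t_*\sqrt{\ln t_*})$. When the unitary is redrawn at every step, they found the much longer purification time $t_*^2$. Is this square root a property of Haar unitaries, or of repetition? Could the radial eigenvalue attraction identified in Ref. [1] be exploited to produce a much smaller gap?

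Some robustness must be demanded for these questions to have content. If $U$ flips every qubit, then $(\zeta U)^2=1$ and the memory lasts forever. In this work we therefore add a Gaussian error matrix to each step. The errors are drawn once and repeat with the drive.

We show that the square root is then unavoidable. For any drive of period $p$ in dimension $D$, the radial gap is typically at least of order $1/\sqrt{pD\ln D}$. For $p\le D$, the purification time is at most of order $\sqrt{pD}(\ln D)^{3/2}$. Up to logarithms, this limit grows from $\sqrt D$ for a fixed operator to $D$ at $p=D$. We also show that it can be reached with the field of Ref. [1], for sufficiently weak errors and periods up to $e^{cN}$. For a fixed operator the best growth rate is thus $2^{N/2}$ at every $h$, which exceeds $t_*$ exponentially.

Purification under time-random dynamics is studied in Refs. [2,3], and a local model with a fixed operator is studied numerically in Ref. [4]. The extreme eigenvalues of centered matrices with independent entries are understood in detail [5,6]. The closest results for an *arbitrary* matrix plus noise control eigenvalue condition numbers [7], distances between eigenvalues [8], and the local eigenvalue density [9]. They do not address ties in magnitude, which can occur between eigenvalues far apart in the plane. Gaps between Lyapunov exponents are known when the noise is renewed at each step [10]. To our knowledge, no sharp radial gap bound uniform in the unperturbed operator was known, even for $p=1$.

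Our proof combines the Schur decomposition for matrix products [11] with the phase averaging behind Kostlan's theorem [12]. It then uses a change of measure and Hölder's inequality, a standard device for Gaussian shifts. The factor $\sqrt{\ln D}$ parallels the one in anti-concentration bounds for Gaussian maxima [13].

Section II defines the models. Section III states the limit on purification and constructs drives that reach it. Section IV proves the gap bound and deduces the limit. Section V discusses the scope of the results, and the appendices supply the remaining estimates.

## II. Models and time scales

Let $D\ge2$, $p\ge1$, $\eta>0$ and $\sigma=\eta/\sqrt D$. For $l=1,\dots,p$ we set
$$T_l=\zeta_lX_l,\qquad X_l=U_l+\sigma G_l,\tag{1}$$
and extend the sequence by $T_{l+p}=T_l$. The $\zeta_l$ are arbitrary invertible $D\times D$ matrices. The $U_l$ are arbitrary matrices with operator norm $\|U_l\|\le1$, for example unitaries. The $G_l$ are independent Ginibre matrices, whose entries are independent complex Gaussians of mean zero and unit variance. Each error thus has norm of order $\eta$.

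Angular brackets denote averages over the errors. Random $U_l$ and $\zeta_l$ that are independent of the errors are covered by conditioning.

The evolution operator is $T(t)=T_t\cdots T_1$, and we write $F=T(p)$. We observe the system at *stroboscopic* times $t=mp$, when $T(t)=F^m$. The maximally mixed state evolves into
$$\Psi(t)=\frac{T(t)T(t)^\dagger}{\operatorname{Tr}T(t)T(t)^\dagger},$$
with von Neumann entropy $S(t)$. The purification time $t_P$ of a realization is the last stroboscopic time at which $S(t)>1/2$.

We write the magnitudes of the eigenvalues of $F$ as $|\lambda_\alpha|=e^{p\rho_\alpha}$, with $\rho_0\ge\rho_1\ge\cdots$. The radial gap and the number of eigenvalues near the outer edge are
$$\Delta_\rho=\rho_0-\rho_1,\qquad \mathcal N(y)=\#\{\alpha:\rho_\alpha\ge\rho_0-y\}.$$
All of our results involve the time scale
$$t_\eta=(\eta^{-1}+5)\sqrt{pD}.\tag{2}$$

## III. Slow purification

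### A. A limit for all drives

**Theorem 1.** *Consider any drive (1) with $p\le D$.*

*(a) For $0<\delta<1$, with probability at least $1-5\delta$, all stroboscopic times satisfy*
$$S(t)\le(t_\eta/\delta)^7\exp\Big[-\frac{\delta\,t}{t_\eta\sqrt{32\ln D}}\Big].\tag{3}$$

*(b) At stroboscopic times $t\ge2$ with $t\ge4t_\eta\ln t$,*
$$\langle S(t)\rangle\le60\,t_\eta\sqrt{\ln D}\;\frac{\ln t}{t}.\tag{4}$$

The proof is in Sec. IV. Neither bound depends on the fields $\zeta_l$. For $D=2^N$ and fixed $\eta$ and $\delta$, Eq. (3) gives $t_P=O(N^{3/2}t_\eta)$.

### B. Drives that reach the limit

**Theorem 2.** *Fix $h>0$ and $0<\eta\le h/3$, and let $\zeta_l=\exp(h\sum_jZ_j)$ on $N$ qubits. There is $c=c(h,\eta)>0$ such that, for large $N$ and $1\le p\le e^{cN}$, each of the following holds for a suitable deterministic unitary $U_l=U$.*

*(a) With probability $1-o(1)$, $S(t)\ge cN$ at all stroboscopic times $N^2\le t\le c\sqrt N\,t_\eta$.*

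*(b) With probability at least $c$, there are stroboscopic times $t_2>t_1\ge cN^{3/2}t_\eta$ with $S(t_1)=o(1)$ and $S(t_2)\ge\ln2-o(1)$. In particular, $t_P\ge cN^{3/2}t_\eta$.*

The construction cancels the field on the most strongly amplified states by flipping them. This leaves a chosen set of equally amplified states to compete. In (b), a strongly non-normal mode takes an early lead and is overtaken very late.

Fix a small $\kappa>0$ and put
$$k=\lfloor\kappa N\rfloor,\quad M=\Big\lfloor\tfrac12\tbinom Nk\Big\rfloor,\quad L=\ln M,\quad M'=\lfloor M^{c_0}\rfloor,$$
where $c_0=1/6000$. Both $L$ and $\ln M'$ are of order $N$. We use two known limit laws.

* Let $g_*$ be the largest real part among $M'$ independent standard complex Gaussians. For a deterministic $g_c\sim\sqrt{\ln M'}$, the variable $2\sqrt{\ln M'}(g_*-g_c)$ converges to the Gumbel law.
* Let $\xi_1,\xi_2,\dots$ be the eigenvalues of an $M\times M$ Ginibre matrix, ordered by decreasing real part. For a deterministic $\xi_c\sim\sqrt M$, the points $\sqrt{2L}(\operatorname{Re}\xi_i-\xi_c)$ converge on right half-lines to a Poisson process of intensity $e^{-v}dv$ [14].

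We also need the spectral projectors $P_i$ of this Ginibre matrix. Appendix B shows that, with probability $1-o(1)$,
$$\|P_1\|\ge M^{c_0},\qquad\sum_i\|P_i\|\le M^2.\tag{5}$$

**Construction.** Label basis states by bit strings $x$, with Hamming weight $|x|$ and complement $\bar x$. Dividing the field by $r=e^{h(N-2k)}$ does not change $\Psi(t)$. We may therefore take its entries to be $\zeta_x=e^{2h(k-|x|)}$, so that $\zeta_x\zeta_{\bar x}=r^{-2}$.

For each $x$ with $|x|\le k$, let $U$ act on the pair $(|x\rangle,|\bar x\rangle)$ as
$$\begin{pmatrix}u_x&-\sqrt{1-|u_x|^2}\\ \sqrt{1-|u_x|^2}&u_x^*\end{pmatrix}.$$
On the span of the remaining strings, $U$ can be any unitary.

Choose disjoint sets $I$ and $C$ of strings of weight $k$, with $|I|=M'$ and $|C|=M$. Write $\varsigma=\sigma\sqrt p$, and define $\nu\in(0,1)$ by $\nu^p=e^{\varsigma(g_c-\xi_c)}$. The amplitudes $u_x$ are chosen as follows.

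* For $x\in I$, the numbers $u_x^p$ run through the $(M'+1)$th roots of unity other than $1$.
* For $x\in C$, $u_x=(\nu+r^{-2}/\nu)/(1+r^{-2})$, which lies in $[\nu,1]$. The corresponding block of $\zeta U$ then has eigenvalues $\nu$ and $r^{-2}/\nu$.
* All other $u_x$ are zero.

For part (a) we omit the set $C$, and with it the block $F_C$ below.

The late-time dynamics is governed by $F_0=F_I\oplus F_C$, where
$$F_I=\operatorname{diag}\big[u_x^p(1+\varsigma g_x)\big]_{x\in I},\qquad F_C=\nu^p(1+\varsigma\mathsf G).\tag{6}$$
Here $g_x=u_x^*p^{-1/2}\sum_l(G_l)_{xx}$, and $\mathsf G$ is the $C\times C$ block of $p^{-1/2}\sum_lG_l$. The $g_x$ are independent standard complex Gaussians, and $\mathsf G$ is an independent Ginibre matrix. From now on $g_*$, $\xi_i$ and $P_i$ refer to these variables. We measure time by
$$\tau=m\varsigma=(1+5\eta)\,t/t_\eta.$$

**Lemma 1.** *Let $\kappa$ be small enough in terms of $h$, and let $p\le M$. With probability $1-o(1)$, $S(t)$ differs by $o(1)$ from the entropy of the normalized matrix $F_0^mF_0^{\dagger m}$, uniformly over stroboscopic times with $t\ge N^2$ and $\tau\le N^2$.*

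This lemma is proved in Appendix A.

*Proof of Theorem 2(a).* With probability $1-o(1)$, all $|g_x|\le2\sqrt{\ln M'}$. Then $\big|\ln|1+\varsigma g_x|\big|\le3\varsigma\sqrt{\ln M'}$. Every eigenvalue of the normalized matrix $F_I^mF_I^{\dagger m}$ is therefore at most $e^{12\tau\sqrt{\ln M'}}/M'$. Its entropy is at least $\frac12\ln M'$ for $\tau\le\sqrt{\ln M'}/24$. ∎

*Proof of Theorem 2(b).* Put $\Theta=(g_*-g_c)-(\operatorname{Re}\xi_1-\xi_c)$. Consider the event that Eq. (5) holds and
$$1\le\sqrt{2L}(\operatorname{Re}\xi_1-\xi_c)\le2,\qquad\operatorname{Re}\xi_2\le\xi_c,\qquad\frac{c_0}{20}\le\sqrt L\,\Theta\le\frac{c_0}{10}.$$
The first two conditions have positive limiting probability by the Poisson law. Given $\mathsf G$, the third asks the independent, asymptotically Gumbel variable to lie in an interval of length bounded below, within a bounded range. The event thus has probability bounded away from zero.

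For $\tau\le N^2$ and $|z|\le3\sqrt M$ we have $|1+\varsigma z|^m=(1+o(1))e^{\tau\operatorname{Re}z}$. With probability $1-o(1)$ this applies to all $g_x$ and $\xi_i$.

When $\tau\ge3L^{3/2}$, we have $M^2e^{-\tau/\sqrt{2L}}\le1$. By Eq. (5), $F_C^m$ then equals its leading rank-one term up to a relative error $O(M^{-c_0})$ in the Frobenius norm $\|\cdot\|_F$. Hence $\mathcal R=\|F_C^m\|_F/\|F_I^m\|_F$ satisfies
$$\tfrac12M^{c_0/2}e^{-\tau\Theta}\le\mathcal R\le2M^2e^{-\tau\Theta}.$$

Let $t_1$ be the first stroboscopic time with $\tau\ge3L^{3/2}$. At this time $\mathcal R\ge M^{c_0/5}/3$. The normalized matrix $F_0^mF_0^{\dagger m}$ is exponentially close to a pure state, so $S(t_1)=o(1)$.

By $\tau=N^2$ we instead have $\mathcal R=o(1)$. Both $F_I$ and $F_C$ are within $o(1)$ of unitaries, so $\mathcal R$ changes by a factor $1+o(1)$ per period. At some intermediate time $t_2$, the two orthogonal blocks therefore each carry weight $1/2+o(1)$. This gives $S(t_2)\ge\ln2-o(1)$. ∎

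## IV. Radial eigenvalue statistics

We now return to an arbitrary drive (1), and write $R=(\eta^{-1}+4)\sqrt D$.

### A. Independent radial fluctuations

However strongly the eigenvalues interact, their magnitudes retain a layer of independent noise.

**Lemma 2.** *On an enlarged probability space, the eigenvalues of $F$ can be labeled $z_1,\dots,z_D$ so that*
$$|z_j|^2=b_j\prod_{l=1}^p\gamma_{lj}.\tag{7}$$
*Here $b_j>0$, and there are random positive integers $k_{lj}$ such that, given all $b_j$ and $k_{lj}$, the $\gamma_{lj}$ are independent Gamma variables with shapes $k_{lj}$ and unit scale. For each $j$ and $0\le u\le\sqrt D/(2R)$,*
$$\Big\langle\exp\Big(u\sum_l\gamma_{lj}\Big)\Big\rangle\le e^{puR^2}.\tag{8}$$

*Proof.* We use the following form of the generalized Schur decomposition [11]. Write $T_l=V_lS_lV_{l-1}^\dagger$, with $V_l$ unitary, $V_0=V_p$, and $S_l$ upper triangular. The eigenvalues of $F$ are $z_j=\prod_l(S_l)_{jj}$. Up to a constant, Lebesgue measure on $(T_1,\dots,T_p)$ is the image of
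$$\prod_{i<j}|z_i-z_j|^2\prod_ldV_l\,dS_l,$$
where $dV_l$ is Haar measure and $dS_l$ is Lebesgue measure. We sample the $V_l$ and $S_l$ from this measure weighted by the density of the drive, which is proportional to $\exp(-\sum_l\|\zeta_l^{-1}T_l-U_l\|_F^2/\sigma^2)$.

Condition on the $V_l$, and take QR decompositions $\zeta_l^{-1}V_l=W_lB_l$. The matrix
$$Y_l=B_lS_l/\sigma=W_l^\dagger X_lV_{l-1}/\sigma$$
is upper triangular, and $S_l\mapsto Y_l$ is a linear bijection. Set $w_{lj}=(Y_l)_{jj}$ and $\gamma_{lj}=|w_{lj}|^2$. Then $z_j=\prod_l[\sigma w_{lj}/(B_l)_{jj}]$. This gives Eq. (7), with $b_j$ determined by the $V_l$.

The off-diagonal entries of $Y_l$ integrate out independently. The $w_{lj}$ are left with density proportional to
$$\prod_{i<j}|z_i-z_j|^2\prod_{l,j}e^{-|w_{lj}-a_{lj}|^2},\qquad a_{lj}=(W_l^\dagger U_lV_{l-1})_{jj}/\sigma.$$
Since $e^{-|w-a|^2}\propto|e^{a^*w}|^2e^{-|w|^2}$, this density has the form $|f(w)|^2e^{-\sum|w_{lj}|^2}$ with $f$ entire.

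Expand $f=\sum_nf_nw^n$ in monomials and integrate over all phases. The cross terms vanish, so the $\gamma_{lj}$ have density proportional to
$$\sum_n|f_n|^2\prod_{l,j}\gamma_{lj}^{n_{lj}}e^{-\gamma_{lj}}.$$
This is a mixture of independent Gamma laws with $k_{lj}=n_{lj}+1$.

To prove Eq. (8), note that $\sqrt{\gamma_{lj}}\le\|X_l\|/\sigma$. The standard Gaussian bounds $\langle\|G_l\|\rangle\le2\sqrt{2D}$ and $\mathbb P(\|G_l\|>\langle\|G_l\|\rangle+v)\le e^{-v^2}$ give
$$\|X_l\|/\sigma\le R-\sqrt D+\chi_l,$$
with independent $\chi_l\ge0$ obeying $\mathbb P(\chi_l>v)\le e^{-v^2}$. By Cauchy–Schwarz, $\gamma_{lj}\le R(R-\sqrt D)+R\chi_l^2/\sqrt D$. Also $\langle e^{v\chi_l^2}\rangle\le(1-v)^{-1}\le e^{2v}$ for $0\le v\le1/2$. The logarithm of the left side of Eq. (8) is thus at most
$$puR\big(R-\sqrt D+2/\sqrt D\big)\le puR^2.\qquad∎$$

### B. Eigenvalue gap

**Theorem 3.** *For every drive (1) and every $y\ge0$,*
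$$\langle\mathcal N(y)\rangle\le\exp\big(\sqrt{8\ln D}\;t_\eta\,y\big).\tag{9}$$
*In particular, $\mathbb P(\Delta_\rho\le y)\le\exp(\sqrt{8\ln D}\,t_\eta y)-1$. No number smaller than $8$ makes Eq. (9) valid for all $D$, $\eta$ and drives.*

*Proof.* Choose $J$ uniformly from $\{1,\dots,D\}$, independently of everything else. Let $E_y$ be the event
$$e^{py}|z_J|\ge\max_{i\ne J}|z_i|.$$
Then $\mathbb P(E_y)=\langle\mathcal N(y)\rangle/D$. By Lemma 2, ties have probability zero, so $\mathbb P(E_0)=1/D$. This settles $y=0$.

For $y>0$, the event $E_y$ occurs exactly when $E_0$ occurs after every $\gamma_{lJ}$ is multiplied by $e^{2y}$. Comparing the scaled and unscaled Gamma densities gives
$$\mathbb P(E_y)=\langle\mathcal L\,1_{E_0}\rangle,\qquad\mathcal L=\prod_l\exp\big[(1-e^{-2y})\gamma_{lJ}-2yk_{lJ}\big].$$
For any $q>1$, Hölder's inequality yields
$$\langle\mathcal N(y)\rangle\le\big(D\langle\mathcal L^q\rangle\big)^{1/q}.\tag{10}$$

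Set $v=R^{-1}\sqrt{2\ln D/p}$, which is less than $1/4$. If $y\ge v/2$, the right side of Eq. (9) exceeds $D$ and there is nothing to prove. Otherwise take $q=v/(2y)$, so that $\mathcal L^q\le\prod_le^{v(\gamma_{lJ}-k_{lJ})}$.

Put $u=v^2e^v/2$. Comparing power series shows that $e^v(1-v)\ge1-u$. A Gamma variable $\gamma$ of shape $k$ therefore satisfies
$$\langle e^{v(\gamma-k)}\rangle=[e^v(1-v)]^{-k}\le(1-u)^{-k}=\langle e^{u\gamma}\rangle.$$
We apply this conditionally to each $\gamma_{lJ}$. Since $u\le v^2\le\sqrt D/(2R)$, Eq. (8) then gives $\ln\langle\mathcal L^q\rangle\le puR^2=e^v\ln D$. Substituting into Eq. (10),
$$\ln\langle\mathcal N(y)\rangle\le y\sqrt{2p\ln D}\;R(1+e^v).$$
Finally, $R(1+e^v)\le2R+2Rv\le2(R+\sqrt D)=2t_\eta/\sqrt p$, which proves Eq. (9).

The gap bound follows because $\Delta_\rho\le y$ means $\mathcal N(y)\ge2$, while $\mathcal N(y)\ge1$ always. Optimality of the constant is proved in Appendix C. ∎

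### C. Purification time

The entropy depends on singular values, so we must also control transient growth. We do this with the averaged resolvent
$$\mathcal K=\int_0^1dv\int_0^{2\pi}\frac{d\theta}{2\pi}\,\big\|z(z-F)^{-1}\big\|,\qquad z=|\lambda_0|e^{-v+i\theta}.$$

**Lemma 3.** *For $0<\delta<1$, $\mathbb P[\mathcal K>(t_\eta/\delta)^3]\le3\delta$.*

*Proof.* Write $F=BX_1$ and condition on $B$, which is almost surely invertible and independent of $X_1$. We have
$$z(F-z)^{-1}=(X_1-zB^{-1})^{-1}X_1-1.$$
For any deterministic $A$, the least singular value of $A+\sigma G_1$ is below $\epsilon$ with probability at most $D\epsilon^2/\sigma^2$ [7]. Thus $Q(z)=\|(X_1-zB^{-1})^{-1}\|$ has mean at most $2\sqrt D/\sigma$ for each fixed $z$.

By Markov's inequality, $\|X_1\|\le\sigma R/\delta$ except with probability $\delta$. The trace of $F$ is complex Gaussian with variance at least $\sigma^2\|B\|^2$. Hence $|\lambda_0|\ge\delta\sigma\|B\|/D$ except with probability $\delta^2$. On these two events, the annulus defining $\mathcal K$ lies inside the fixed annulus
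$$\frac{\delta}{eD}\le\frac{|z|}{\sigma\|B\|}\le\frac R\delta,$$
whose logarithmic width is $\ell\le3\ln(t_\eta/\delta)$.

Except with a further probability $\delta$, the integral of $Q(z)\,d^2z/(2\pi|z|^2)$ over this annulus is at most $2\ell\sqrt D/(\sigma\delta)$. Therefore $\mathcal K\le1+2\ell R\sqrt D/\delta^2\le(t_\eta/\delta)^3$, where we used $R\le t_\eta$ and $\sqrt D\le t_\eta/5$. ∎

*Proof of Theorem 1.* Let $t=mp$ and $0<y\le1/p$, and write $n=\mathcal N(y)$. We claim that
$$S(t)\le\ln\mathcal N(y)+4D\mathcal K\,y^{-1}e^{-ty/2}.\tag{11}$$
This is immediate if $n=D$, so assume $n<D$.

There is a $v\in[py/2,py]$ for which the circle $|z|=|\lambda_0|e^{-v}$ avoids the spectrum and the angular average in $\mathcal K$ is at most $2\mathcal K/y$. The integral $(2\pi i)^{-1}\oint z^m(z-F)^{-1}dz$ around this circle differs from $F^m$ by a matrix of rank at most $n$. Let $s_0\ge s_1\ge\cdots$ be the singular values of $F^m$. Since $s_0\ge|\lambda_0|^m$,
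$$s_n/s_0\le2\mathcal K\,y^{-1}e^{-ty/2}.$$

Each eigenvalue $\pi_\alpha$ of $\Psi(t)$ with $\alpha\ge n$ contributes $-\pi_\alpha\ln\pi_\alpha\le\sqrt{\pi_\alpha}\le s_n/s_0$ to the entropy. Their total weight is $w\le Ds_n/s_0$, and the first $n$ eigenvalues contribute at most $\ln n+w$. This proves Eq. (11).

For (a), take $y=\delta/(t_\eta\sqrt{8\ln D})$. This is allowed because $p\le D$ implies $p\le t_\eta/5$. By Theorem 3, $\mathcal N(y)=1$ except with probability $e^\delta-1\le2\delta$. Lemma 3 and $4D\sqrt{8\ln D}\le t_\eta^3$ then give Eq. (3).

For (b), take $y=20\ln t/t$, which is at most $1/p$, and use Lemma 3 with $\delta=1/t$. Except with probability $3/t$, the last term of Eq. (11) is at most $t^3\cdot t^6\cdot t^{-10}$. Since $S(t)\le\ln D$ always, Jensen's inequality and Theorem 3 give
$$\langle S(t)\rangle\le\sqrt{8\ln D}\,t_\eta y+(1+3\ln D)/t.$$
This implies Eq. (4). ∎

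## V. Discussion

The square root found in Ref. [1] does not depend on Haar randomness. Once Gaussian errors are present, no choice of unitary or field avoids it, and radial attraction cannot remove the fluctuations exposed by Lemma 2. The dependence of the exponent on $h$, in contrast, can be removed. For $\eta\le h/3$ and $p\le e^{cN}$, the longest purification time attainable with probability bounded below has exact order $N^{3/2}\sqrt{p\,2^N}$.

Because $U_l$ may be any contraction, the upper bounds also apply to general transfer matrices. After a complex Gaussian perturbation of fixed relative strength, any $D\times D$ matrix has correlation length $1/\Delta_\rho=O(\sqrt{D\ln D})$. Its powers become nearly rank one after $O(\sqrt D\ln^{3/2}D)$ steps. Both statements hold with any fixed probability below one.

The scope of these results has three limits. First, the errors act on the whole Hilbert space, and we prove nothing about local or purely unitary errors, or about the error-free Haar model. Second, the unitaries in Theorem 2 are engineered and nonlocal. Third, the power $N^{3/2}$ is shown to be sharp for $t_P$, the last time a realization is mixed. The time at which the *average* entropy of the best drive becomes small is located only between orders $N^{1/2}t_\eta$ and $N^{3/2}t_\eta$.

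## Appendix A: Effective dynamics

Here we prove Lemma 1. Let $\mathcal H_1$ be spanned by the strings with $|x|\le k$ or $|x|\ge N-k$, and let $\mathcal H_2$ be its orthogonal complement. Set
$$\mu=\max(\dim\mathcal H_1,e^{2hk}),\qquad\beta=[(1+e^{-4h})/2]^{N/4}.$$
We write $A\lesssim B$, or $A=\tilde O(B)$, if the size of $A$ is at most $B$ times a fixed power of $\mu$, independent of $\kappa$.

The exponential growth rate of $\mu$ tends to zero with $\kappa$. For small $\kappa$, any quantity that is $\tilde O(\beta)$ is therefore exponentially small. Directly from the definitions,
$$\sigma\|\zeta\|_F,\ \sqrt\sigma,\ r^{-1}\lesssim\beta,\qquad1-\nu\lesssim\sigma,\qquad p\lesssim1.$$
The times considered satisfy $t\lesssim1/\sigma$. All estimates below hold with probability $1-o(1)$. We decompose each step along $\mathcal H_1\oplus\mathcal H_2$ as
$$T_l=\begin{pmatrix}a_l&b_l\\ b'_l&d_l\end{pmatrix}.$$

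### 1. Dynamics within $\mathcal H_1$

We have $a_l=a+E_l$, where $a$ is the restriction of $\zeta U$ and $\|E_l\|\lesssim\sigma$. The blocks of $a$ belonging to $C$ are diagonalized by a similarity $1+\tilde O(\sqrt\sigma)$, which changes each $E_l$ by $\tilde O(\sigma^{3/2})$. In the new basis,
$$a=\operatorname{diag}(u_x)_{x\in I}\oplus\nu1_C\oplus a'.$$
The remainder $a'$ consists of scalars of size at most $2r^{-2}$, and of $2\times2$ blocks with norm at most $\mu$ and square $-r^{-2}$. All powers of $a$ are thus $\tilde O(1)$, and
$$a_p\cdots a_1=a^p+E+\tilde O(\sigma^{3/2}),\qquad E=\sum_la^{p-l}E_la^{l-1}.$$

Regard each $x\in I$, the set $C$, and the remainder as separate sectors. The numbers $u_x^p$ and $\nu^p$ are separated by at least $1/\mu$, and $\|(z-a'^p)^{-1}\|\lesssim1$ for $|z|\ge1/2$. If $E_{\rm off}$ is the part of $E$ connecting different sectors, the equation $[a^p,K]=-E_{\rm off}$ therefore has a solution $K=\tilde O(\sigma)$. Conjugation by $1+K$ brings $a_p\cdots a_1$ to the form
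$$(F_0\oplus a'')+\tilde O(\sigma^{3/2}),\qquad a''=a'^p+\tilde O(\sigma).$$
Here $\|a''\|\lesssim1$, and $\|a''^m\|\lesssim\beta$ whenever $mp\ge2$.

Let $\varrho^p$ be the spectral radius of $F_0$. Some $\operatorname{Re}g_x$ is positive, so $\varrho\ge1$. Equation (5) gives $\|F_0^m\|\lesssim\varrho^{mp}$. Expanding the $m$th power in the error term, and using $m\sigma^{3/2}\lesssim\beta$, we obtain
$$a_t\cdots a_1=(F_0^m\oplus0)+\tilde O(\beta\varrho^t),\qquad t=mp\ge2.\tag{A1}$$
This also holds in the original basis, because both similarities are $1+\tilde O(\beta)$. Products over part of a period are $\tilde O(1)$. For all integers $s\le t$ in our range, we thus have
$$\|a_t\cdots a_{s+1}\|\lesssim\varrho^{t-s}.\tag{A2}$$

### 2. Excursions through $\mathcal H_2$

On $\mathcal H_2$ we have $\zeta\le e^{-2h}$. Hence $\|d_l\|\le e^{-2h}(1+3\eta)\le e^{-h}$. The bound on $\sigma\|\zeta\|_F$ gives $\sigma\|d_l\|_F\lesssim\beta$ and $\|b'_l\|_F\lesssim\beta$.

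The $b_l$ are centered Gaussian matrices independent of all $b'_j$ and $d_j$. For fixed $Y$ they satisfy $\langle\|b_lY\|_F^2\rangle\lesssim\sigma^2\|Y\|_F^2$. Put $d_{t,s}=d_{t-1}\cdots d_{s+1}$. Conditioning on the $b'_j$ and $d_j$, summing geometric series and applying Markov's inequality gives
$$\sum_{t\ge2}\|b_td_{t,0}\|\lesssim\beta,\qquad\sup_t\sum_{s<t}\|b_td_{t,s}b'_s\|\lesssim\sigma\beta.\tag{A3}$$
In the second sum we let $s$ run to $-\infty$, so that by periodicity the supremum involves only $p$ values of $t$.

Let $A_t$ and $H_t$ be the upper and lower block rows of $T(t)$. Then
$$A_t=a_tA_{t-1}+b_tH_{t-1},\qquad H_{t-1}=d_{t,0}H_0+\sum_{s=1}^{t-1}d_{t,s}b'_sA_{s-1}.$$
Let $\Gamma$ be the maximum of $\varrho^{-t}\|A_t\|$ over our range of times. Equations (A2) and (A3) imply
$$\|A_t-a_t\cdots a_2A_1\|\lesssim\varrho^t(\beta+t\sigma\beta\Gamma)\lesssim\varrho^t\beta(1+\Gamma).$$
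It follows that $\Gamma\lesssim1$, so this error is $\tilde O(\beta\varrho^t)$. The same bound holds in Frobenius norm, since $A_t$ has at most $\mu$ rows. For $t\ge N^2$ we also have $\|H_t\|_F\lesssim\sqrt De^{-ht}+\beta\varrho^t\lesssim\beta\varrho^t$.

Finally, on $\mathcal H_1$ we have $a_1a_1^\dagger=\zeta^2+\tilde O(\sigma)$. Computing the mean and variance of each entry gives $b_1b_1^\dagger=\eta^2\zeta^2+\tilde O(\sigma)$. Thus $A_1A_1^\dagger=(1+\eta^2)a_1a_1^\dagger+\tilde O(\sigma)$. Together with Eq. (A1), this gives
$$T(t)T(t)^\dagger=(1+\eta^2)(F_0^mF_0^{\dagger m}\oplus0)+\tilde O(\beta\varrho^{2t})$$
in trace norm. The first term has trace at least $\varrho^{2t}$, so the normalized states are at exponentially small trace distance $\epsilon$. Fannes' inequality [15] bounds the difference of their entropies by $O(\epsilon\ln(D/\epsilon))=o(1)$. ∎

## Appendix B: Ginibre eigenvectors

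Here we prove Eq. (5). For any open set $\Omega$, Ref. [7] gives
$$\Big\langle\sum_{\xi_i\in\Omega}\|P_i\|^2\Big\rangle\le M\operatorname{area}(\Omega)/\pi.$$
Take $\Omega$ to be the disc of radius $3\sqrt M$, which contains the spectrum with probability $1-o(1)$. Markov's inequality and Cauchy–Schwarz then give the second bound in Eq. (5).

For the first bound we use a theorem of Bourgade and Dubach [16]. Given the spectrum, $\|P_1\|^2$ is distributed as
$$\prod_{i\ge2}\Big(1+\frac{|\omega_i|^2}{|\xi_1-\xi_i|^2}\Big),\tag{B1}$$
where the $\omega_i$ are independent standard complex Gaussians.

The Ginibre eigenvalues have mean density
$$\pi^{-1}e^{-|z|^2}\sum_{j<M}|z|^{2j}/j!,\tag{B2}$$
and their number in any set is distributed as a sum of independent Bernoulli variables [17]. For large $M$ the density exceeds $1/4$ in the region $|z|\le\sqrt M-M^{1/4}$. Consider the discs in this region with center in $\mathbb Z[i]$ and integer radius $\ell\ge M^{1/4}$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ each contains at least $\ell^2/2$ eigenvalues. With the same probability, $\sqrt M/2\le|\xi_1|\le\sqrt M+M^{1/4}$ [5,14].

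For each power of ten $\ell\in[2M^{1/4},\sqrt M/10]$, move a distance $3\ell$ from $\xi_1$ toward the origin. Center a disc of radius $\ell$ at the nearest lattice point. This disc lies in the region above, at distances between $\ell$ and $5\ell$ from $\xi_1$. These discs are disjoint, and for large $M$ there are at least $L/10$ of them.

Since $\mathbb P(|\omega_i|\ge1)=1/e$, with probability $1-o(1)$ each disc contains at least $\ell^2/6$ eigenvalues with $|\omega_i|\ge1$. Each such eigenvalue adds at least $1/(50\ell^2)$ to the logarithm of (B1). Hence $\ln\|P_1\|^2\ge L/3000$, as required. ∎

## Appendix C: Optimality of the constant

Take $\zeta_l=1$ and $U_l=U$. Let the unitary $U$ have $n$ eigenvalues with distinct $p$th powers, each of multiplicity $M=\lceil\ln^2n\rceil$, so that $D=nM$. First send $\eta\to0$. By degenerate perturbation theory, the numbers $t_\eta\rho_\alpha$ converge to the real parts of the eigenvalues of $n$ independent $M\times M$ Ginibre matrices.

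Now let $n\to\infty$ and put $v=\sqrt{(\ln D)/2}$, so that $1\ll v\ll\sqrt M$. Fix $a>0$. By Eq. (B2) and Stirling's formula, the mean number of eigenvalues of one block with real part above $\sqrt M+av$ is
$$e^{-(2+o(1))a^2v^2}=D^{-a^2+o(1)}.$$
Because $M=D^{o(1)}$, the probability that the block has such an eigenvalue is also $D^{-a^2+o(1)}$.

With probability $1-o(1)$, the largest real part over all blocks is therefore at most $\sqrt M+(1+o(1))v$. By independence of the blocks, for fixed $0<\theta<1$ we also have, with probability $1-o(1)$,
$$\mathcal N(\theta v/t_\eta)\ge D^{1-(1-\theta)^2-o(1)}.$$
If Eq. (9) held with a number $A$ in place of $8$, it would bound the mean of this quantity by $D^{\theta\sqrt{A/2}}$. Thus $\sqrt{A/2}\ge2-\theta$, and letting $\theta\to0$ gives $A\ge8$. ∎

## References

[1] Y.-C. Wang, E. Altman and S. J. Garratt, *Stability of quantum chaos against weak non-unitarity*, arXiv:2512.02934.

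[2] M. J. Gullans and D. A. Huse, Phys. Rev. X **10**, 041020 (2020).

[3] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, J. Stat. Phys. **191**, 55 (2024); A. De Luca, C. Liu, A. Nahum and T. Zhou, arXiv:2312.17744.

[4] Y.-C. Wang, S. J. Garratt and E. Altman, *Entanglement transitions in translation-invariant tensor networks*, arXiv:2605.04026.

[5] B. Rider, J. Phys. A **36**, 3401 (2003).

[6] G. Cipolloni, L. Erdős and Y. Xu, *Universality of extremal eigenvalues of large random matrices*, arXiv:2312.08325.

[7] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, arXiv:1906.11819.

[8] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, arXiv:1912.08805.

[9] L. Erdős and H. C. Ji, *Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices*, arXiv:2301.04981.

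[10] J. Atnip, G. Froyland, C. González-Tokman and A. Quas, *Universal gap growth for Lyapunov exponents of perturbed matrix products*, preprint (2023).

[11] G. Akemann and Z. Burda, arXiv:1208.0187; K. Adhikari, N. K. Reddy, T. R. Reddy and K. Saha, Ann. Inst. H. Poincaré Probab. Stat. **52**, 16 (2016).

[12] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[13] V. Chernozhukov, D. Chetverikov and K. Kato, Probab. Theory Relat. Fields **162**, 47 (2015).

[14] M. Bender, Probab. Theory Relat. Fields **147**, 241 (2010); G. Cipolloni, L. Erdős, D. Schröder and Y. Xu, *Directional extremal statistics for Ginibre eigenvalues*, arXiv:2206.04443, Theorems 1 and 2.

[15] M. Fannes, Commun. Math. Phys. **31**, 291 (1973).

[16] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[17] J. Ginibre, J. Math. Phys. **6**, 440 (1965); J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3**, 206 (2006).
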